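\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{\textsc{Theorem}}[section]
\newtheorem{proposition}{\textsc{Proposition}}[section]
\newtheorem{lemma}{\textsc{Lemma}}[section]
\newtheorem{assumption}{\textsc{Assumption}}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Sg}{\mathcal{S}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\bf Random Discounting and the Reach of Unanimity: How Long Must the Projects Be, and How Large the Menus?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Each of $N$ individuals has a random discount factor, and a social planner must choose a project with probability at least (resp.\ below) one half whenever all of them do. We ask how rich the choice problems must be before this forces her distribution of discount factors to be a mixture of theirs. For nonatomic distributions and binary menus, the shortest horizon that always suffices is exactly $2N+1$, and at that horizon the conclusion is stable with a constant independent of $N$. For aggregation rules on positive continuous densities, with $N\ge2$, the exact horizon falls to $N+2$ under continuity and to $3$ under separability. For finitely supported distributions, with the condition imposed at every horizon and for every common tie-breaker, the smallest menu size that always suffices is $\log_2N+\frac12\log_2\log_2N+O(1)$.
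\end{abstract}

\section{Introduction}

An agency that serves several countries faces disagreement about discounting both within and between them. A common response is to describe each country by a distribution of discount factors and to take a weighted average of these distributions. This step matters for policy, because the resulting distribution determines the whole term structure of social discount rates \citep{Weitzman2001}. \citet{Ma2025} gives it a behavioral foundation. He requires that a project which every individual picks from a menu with probability at least one half be picked with probability at least one half by the planner. When ties are broken in a common way, he concludes that the planner's distribution is a mixture of the individual ones. If the individuals are countries, the requirement says that a project with a majority in every country has a majority under the social distribution.

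The requirement is imposed on all menus of all payoff streams. An actual agency compares a few projects at a time, and none of them runs beyond its planning horizon. Suppose, for example, that it serves ten countries and respects unanimous majorities between any two projects that end within twenty periods. Is it already committed to averaging? More generally, how long must the projects be, and how large the menus, before unanimity has this consequence?

We begin with nonatomic distributions, for which ties play no role, and with binary menus. With $N$ individuals the critical horizon is exactly $2N+1$. Thus twenty periods need not commit the agency to averaging, whereas twenty-one do. The positive half of this result is quantitative. If the planner's distribution function is at uniform distance $d$ from the set of mixtures, then at horizon $2N+1$ she overrules a unanimous majority by any margin less than $d/4$, whatever the size of society.

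We then consider rules which assign a social distribution to every profile of positive continuous densities, with $N\ge2$. Continuity of the rule lowers the critical horizon to exactly $N+2$. Separability across individuals lowers it to exactly $3$, and at that horizon the weights of the mixture must be constant. On this domain we also find the exact rate at which larger menus substitute for longer projects.

Finally, we return to the setting of \citet{Ma2025}, with finitely many discount factors and a common tie-breaker. Here long projects cannot make up for small menus. With no limit on the horizon or on the number of discount factors, the critical menu size is $\log_2N+\frac12\log_2\log_2N+O(1)$. As a by-product, Ma's linearity theorem holds without smoothness and with menus of four projects, provided there are at least three discount factors.

The paper is related to two strands of literature. The first concerns the aggregation of time preferences and beliefs. \citet{Zuber2011} and \citet{Jackson2015} study deterministic discount factors, \citet{Lu2018} study the random discounting of a single agent, and \citet{Echenique2024} aggregate random expected utilities. Besides \citet{Ma2025}, the closest work is \citet{Mongin1995}, who shows that Pareto conditions force a nonatomic social probability to be an affine or convex combination of the individual ones. \citet{Marinacci2000} shows that a single nonatomic probability is determined by one of its nontrivial level sets, and \citet{Pivato2024} obtain mixtures of beliefs from a Pareto axiom on two-valued acts. These results place no bound on the complexity of the events involved. In our problem, two projects of horizon $T$ can only generate an event with at most $T$ boundary points.

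The second strand concerns division of an interval with few cuts. \citet{Hobby1965} halve $N$ measures with $N$ cuts. \citet{Stromquist1985} cut off any common fraction with at most $2N$ cuts, and \citet{Goldberg2022} refine this bound for rational fractions. These theorems produce a set on which all measures agree, while we need one on which the planner disagrees with everybody else. Our upper bound $2N+1$ adapts the repeated halving argument of Stromquist and Woodall. To our knowledge, neither the critical horizons nor the critical menu size have been studied before.

Section~\ref{sec:formulation} sets up the problem and treats a single profile. Section~\ref{sec:rules} treats aggregation rules, and Section~\ref{sec:finite} makes the comparison with finitely many discount factors. The proofs are in the Appendix.

\section{Problem Formulation and the Critical Horizon}\label{sec:formulation}

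A project is a stream $x=(x_0,x_1,\ldots)$ of nonnegative payoffs, finitely many of which are nonzero. It has horizon at most $T$ if $x_t=0$ for $t>T$. Its value at the discount factor $\beta\in[0,1]$ is $\langle\beta,x\rangle=\sum_t\beta^tx_t$. A menu is a finite nonempty set of projects.

Individual $n=1,\ldots,N$ (he) has a distribution $P^n$ on $[0,1]$, and the planner (she) has a distribution $P^0$. We call $\bP=(P^1,\ldots,P^N)$ a profile. We call $P^0$ a \emph{mixture} of $\bP$ if $P^0=\sum_n\lambda_nP^n$ for some $\lambda$ in the simplex $\Lambda=\{\lambda\in\R^N_+:\sum_n\lambda_n=1\}$.

Choice is lexicographic, as in \citet{Gul2006} and \citet{Ma2025}. A tie-breaker is a nonatomic distribution $\upsilon$ on $[0,1]$. Facing a menu $D$, agent $n$ draws $\beta$ from $P^n$ and keeps the projects of highest value at $\beta$. The agent then draws $\gamma$ independently from $\upsilon$ and takes the remaining project of highest value at $\gamma$, which is almost surely unique. Let $\rho_n(x,D)$ be the probability that $x$ is chosen. If $P^n$ is nonatomic, it does not depend on $\upsilon$.

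We say that $(P^0,\bP)$ satisfies the unanimity condition $\U(K,T)$ if, for every common tie-breaker $\upsilon$, every menu $D$ of at most $K$ projects of horizon at most $T$, and every $x\in D$,
\begin{equation}\label{eq:U}
\begin{aligned}
\rho_n(x,D)\ge1/2,\ n=1,\ldots,N\ &\Rightarrow\ \rho_0(x,D)\ge1/2,\\
\rho_n(x,D)<1/2,\ n=1,\ldots,N\ &\Rightarrow\ \rho_0(x,D)<1/2.
\end{aligned}
\end{equation}
We write $T=\infty$ when the horizon is unrestricted. The condition becomes stronger as $K$ and $T$ grow, and mixtures always satisfy it. Apart from Proposition~\ref{prop:menus}, our positive results use only the first line of \eqref{eq:U}. All our counterexamples satisfy both lines.

Write $\hat P(s)=P([0,s])$, and measure the planner's departure from averaging by
$$d(P^0,\bP)=\min_{\lambda\in\Lambda}\ \sup_{s\in[0,1]}\Big|\hat P^0(s)-\sum_{n=1}^N\lambda_n\hat P^n(s)\Big|.$$

\begin{theorem}\label{thm:horizon}
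Let $N\ge1$.
\begin{enumerate}
\item[(i)] Suppose $P^0,\ldots,P^N$ are nonatomic and $0\le\varepsilon<d(P^0,\bP)/4$. Then there is a menu $D=\{x,y\}$ of projects of horizon at most $2N+1$ such that
$$\rho_n(x,D)>1/2+\varepsilon,\ n=1,\ldots,N,\qquad\rho_0(x,D)<1/2-\varepsilon.$$
In particular, for nonatomic distributions $\U(2,2N+1)$ implies that $P^0$ is a mixture of $\bP$.
\item[(ii)] There are $P^0,\ldots,P^N$ with smooth positive densities which satisfy $\U(2,2N)$, although $P^0$ is not a mixture of $\bP$.
\end{enumerate}
\end{theorem}

To see what is involved, note that $\langle\beta,x-y\rangle$ is a polynomial in $\beta$. A binary menu of horizon $T$ therefore cuts $[0,1]$ in at most $T$ places and awards the pieces alternately to $x$ and $y$. If $P^0$ is not a mixture, some lottery over menus of horizon one separates the planner from all the individuals. We remove the randomization one binary digit at a time. The costs of the successive steps form a geometric series, and the total stays within $2N+1$ cuts. In part (ii) the densities are trigonometric polynomials, chosen so that $2N$ cuts cannot halve the first $N$ frequencies without also halving the next one.

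Part (i) restricts discounting far beyond the horizon at which it is applied. Let $\delta_n(t)=\int\beta^t\,dP^n$. Suppose that no binary menu of horizon $2N+1$ exhibits the reversal in (i) with margin $\varepsilon$. Then $d(P^0,\bP)\le4\varepsilon$, and integration by parts gives a single $\lambda\in\Lambda$ such that
$$\Big|\delta_0(t)-\sum_{n=1}^N\lambda_n\delta_n(t)\Big|\le4\varepsilon\qquad\text{for all }t=0,1,2,\ldots.$$

\section{Continuous and Separable Aggregation Rules}\label{sec:rules}

In this section $N\ge2$. Let $\Delta$ be the set of distributions with a continuous and strictly positive density on $[0,1]$. We identify a distribution with its density and use the supremum norm on densities.

\begin{assumption}\label{as:rule}
The planner's distribution is $P^0=F(\bP)$, where $F:\Delta^N\to\Delta$ satisfies $F(P,\ldots,P)=P$ for all $P$.
\end{assumption}

We call such an $F$ a rule. It satisfies $\U(K,T)$ if $(F(\bP),\bP)$ does so at every profile. By Theorem~\ref{thm:horizon}, $2N+1$ is the shortest horizon at which binary menus force every rule to select mixtures: for a counterexample at $2N$, use part (ii) at one profile and the arithmetic mean elsewhere. That rule is discontinuous, and continuity turns out to cut the horizon roughly in half.

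\begin{theorem}\label{thm:continuous}
If a continuous rule $F$ satisfies $\U(2,N+2)$, then $F(\bP)$ is a mixture of $\bP$ at every profile. There is a continuous rule satisfying $\U(2,N+1)$ for which this fails on a nonempty open set of profiles.
\end{theorem}

The reason is that, at a dense set of profiles, some $N$ cuts halve all the individual distributions and can be moved to offset any small disturbance. Two further cuts can then probe the planner's density at an arbitrary point.

The weights in Theorem~\ref{thm:continuous} may depend on the profile. To make them constant, \citet{Ma2025} assumes that the rule is smooth and that its cross-derivatives between individuals vanish. We keep only the additive structure which this implies.

\begin{assumption}\label{as:separable}
$F(\bP)=\sum_{n=1}^Nf_n(P^n)$ for some maps $f_n:\Delta\to C[0,1]$.
\end{assumption}

No regularity is required of the maps $f_n$. Call $F$ \emph{linear} if there is one $\lambda\in\Lambda$ with $F(\bP)=\sum_n\lambda_nP^n$ at all profiles.

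\begin{theorem}\label{thm:separable}
If a rule satisfies Assumption~\ref{as:separable} and $\U(2,3)$, then it is linear. There is a continuous rule satisfying Assumption~\ref{as:separable} and $\U(2,2)$ which does not always select a mixture.
\end{theorem}

The rule in the second statement is built from nonlinear probability weighting. Its distribution function is
\begin{equation}\label{eq:weighted}
\hat P^0(s)=\sum_{n=1}^Nw_n(\hat P^n(s)),\qquad w_n(u)=\frac uN+\kappa_n\sin4\pi u,
\end{equation}
where $\sum_n\kappa_n=0$ and $0<|\kappa_n|<1/(4\pi N)$.

Larger menus can replace longer projects, at a rate which we can state exactly. For $K\ge2$ and $T\ge1$, let
$$c(K,T)=\begin{cases}(K-1)T,&\text{if $T$ is even or $K=2$},\\(K-1)(T-1)+2,&\text{if $T$ is odd and $K\ge3$}.\end{cases}$$

\begin{proposition}\label{prop:menus}
For $P^0,\ldots,P^N\in\Delta$, the conditions $\U(K,T)$ and $\U(2,c(K,T))$ are equivalent.
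\end{proposition}

This settles our question on $\Delta$ for every $K$ and $T$. The condition $\U(K,T)$ forces all rules to select mixtures if and only if $c(K,T)\ge2N+1$. For continuous rules the criterion is $c(K,T)\ge N+2$, and for separable rules it is $c(K,T)\ge3$. For instance, with payoffs at dates $0$ and $1$ only, no menu size suffices. With payoffs at dates $0$, $1$ and $2$, arbitrary rules require menus of $N+2$ projects.

\section{Comparison with Finitely Many Discount Factors}\label{sec:finite}

Suppose now, as in \citet{Ma2025}, that all distributions are concentrated on $M$ distinct points $\beta_1,\ldots,\beta_M$, and regard them as vectors in $\R^M$. When the atoms are small, Theorem~\ref{thm:horizon} carries over approximately.

\begin{proposition}\label{prop:atoms}
If $P^n_m\le\alpha$ for all $n=0,\ldots,N$ and all $m$, then $\U(2,2N+1)$ implies $d(P^0,\bP)\le(4N+2)\alpha$.
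\end{proposition}

The exact problem is quite different. A cut cannot divide an atom, so choice probabilities can be adjusted finely only through ties, and the number of different ties is limited by the size of the menu. The menus in Ma's argument have $M+1$ projects. The next theorem shows that the size needed can be bounded independently of $M$. Let
$$W(K)=\binom{K-1}{\lfloor(K-1)/2\rfloor}.$$

\begin{theorem}\label{thm:finite}
Let $K\ge2$.
\begin{enumerate}
\item[(i)] If $N<W(K)$, then for every $M$, $\U(K,\infty)$ implies that $P^0$ is a mixture of $\bP$.
\item[(ii)] If $N\ge6W(K)+5$ and $M\ge6W(K)+6$, then some $(P^0,\bP)$ satisfies $\U(K,\infty)$ although $P^0$ is not a mixture of $\bP$.
\end{enumerate}
Consequently, the smallest $K$ for which $\U(K,\infty)$ forces a mixture for every $M$ is $\log_2N+\frac12\log_2\log_2N+O(1)$ as $N\to\infty$.
\end{theorem}

Intuitively, at each discount factor a project ties with some subset of its $K-1$ rivals. Its chances of surviving the tie-break against different subsets can be varied independently when none of the subsets contains another, and $W(K)$ is the largest size of such a family. Part (ii) says that nested subsets help by at most a constant factor.

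Separability again removes the dependence on $N$. Read Assumptions~\ref{as:rule} and~\ref{as:separable} with the simplex of $\R^M$ in place of $\Delta$ and with $\R^M$ in place of $C[0,1]$.

\begin{proposition}\label{prop:four}
Let $M\ge3$. If $F$ satisfies Assumptions~\ref{as:rule} and~\ref{as:separable} and $\U(4,\infty)$, then $F$ is linear.
\end{proposition}

Thus Theorem~3.2 of \citet{Ma2025} needs neither smoothness nor menus of more than four projects.\footnote{It does need $M\ge3$, as does our proposition. For $M=N=2$, identify a distribution with the probability of $\beta_1$. The rule $F(p,q)=q+(p^2-q^2)/2$ is smooth and separable. It is a mixture with weight $(p+q)/2$ on $p$, so it satisfies \eqref{eq:U}, but it is not linear.}

\appendix
\section{Proofs}

\subsection{Preliminaries}

Let $\Sg_T$ be the set of step functions $h:[0,1]\to\{-1,1\}$ with at most $T$ sign changes, called cuts. Values at finitely many points are ignored. For a nonatomic signed measure $\mu$, or its density, write $\mu(h)=\int h\,d\mu$. Let $\bar P=\frac1N\sum_{n=1}^NP^n$.

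Any finitely many nonzero polynomials of degree at most $T$ can be written as $\langle\cdot,x-y^i\rangle$ with projects of horizon at most $T$: let $x$ pay a large constant at dates $0,\ldots,T$. The signs of such polynomials are exactly the members of $\Sg_T$. If $h$ is the sign of $\langle\cdot,x-y\rangle$ and $P^n$ is nonatomic, then $\rho_n(x,\{x,y\})=(1+P^n(h))/2$. For nonatomic distributions, $\U(2,T)$ therefore says that for all $h\in\Sg_T$,
$$P^n(h)\ge0\ \ \forall n\ge1\ \Rightarrow\ P^0(h)\ge0,\qquad P^n(h)<0\ \ \forall n\ge1\ \Rightarrow\ P^0(h)<0.$$
Applying the first implication to $h$ and $-h$ gives
\begin{equation}\label{eq:halving}
h\in\Sg_T,\quad P^1(h)=\cdots=P^N(h)=0\quad\Rightarrow\quad P^0(h)=0.
\end{equation}

We use the theorem of \citet{Hobby1965} in the following form: \emph{for any $r$ finite nonatomic signed Borel measures on a compact interval, there is a $\pm1$-valued step function with at most $r$ cuts whose integral against each of them is zero.}

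Three of our counterexamples rest on the following observation.

\begin{lemma}\label{lem:perturb}
Let $z,z_1,\ldots,z_N$ be real numbers with $|z|\le C\max_n|z_n|$, let $\bar z$ be the mean of $z_1,\ldots,z_N$, and let $0\le\varepsilon<1/(NC)$. Then $\bar z+\varepsilon z$ is nonnegative if all $z_n$ are nonnegative, and negative if all $z_n$ are negative.
\end{lemma}
\begin{proof}
In both cases $|\bar z|\ge\max_n|z_n|/N$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:horizon}}

The next lemma borrows from \citet{Stromquist1985} the idea of halving repeatedly and keeping the cheaper half.

\begin{lemma}\label{lem:round}
Let $\mu_1,\ldots,\mu_r$ be nonatomic distributions on $[0,1]$. Let $g$ be a finite convex combination of members of $\Sg_1$ with dyadic rational weights, and suppose $\mu_1(g)\ne0$. Then some $h\in\Sg_{2r-1}$ has $\mu_i(h)=\mu_i(g)$ for all $i$.
\end{lemma}
\begin{proof}
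Extend step functions and measures to $\R$ by $g(s+1)=-g(s)$ and $\mu_i(A+1)=-\mu_i(A)$. Then $\mu_i(g)$ can be computed over any interval $[s_0,s_0+1)$. So can $V(g)$, the sum of the absolute values of the jumps of $g$ in that interval. Every member of $\Sg_1$ has $V=2$, so $V(g)\le2$.

Let $L_j=\{-1+i2^{1-j}:i=0,\ldots,2^j\}$. The function $g$ takes values in some $L_j$. Suppose $j\ge1$, put $\theta=2^{1-j}$, and let $E$ be the set where $g\notin L_{j-1}$. This set has period one, because $L_{j-1}$ is symmetric. Since $g$ is not identically zero, its extension has a jump, say at $s_0$. Apply the Hobby--Rice theorem on $[s_0,s_0+1]$ to the restrictions of the $\mu_i$ to $E$. Extend the resulting function $\sigma$ to $\R$ as above, and set
$$g_\pm=g\pm\theta\sigma\mathbf 1_E.$$
Both functions take values in $L_{j-1}$ and have the same $r$ integrals as $g$.

At a given point, let $a$ be the jump of $g$ and $b$ the jump of $\theta\sigma\mathbf 1_E$. If $a\ne0$, then $|b|\le|a|$. Indeed, if $E$ lies on both sides of the point, then $|a|\ge2\theta\ge|b|$; if on one side, then $|a|\ge\theta=|b|$; and if on neither, then $b=0$. This covers the point $s_0$. If $a=0$, then $b=0$ except at the at most $r$ cuts of $\sigma$ in $(s_0,s_0+1)$, where $|b|\le2\theta$. Since $|a+b|+|a-b|=2\max(|a|,|b|)$,
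$$V(g_+)+V(g_-)\le2V(g)+4r\theta.$$
Replace $g$ by whichever of $g_\pm$ has the smaller $V$, and repeat until $j=0$. We obtain a $\pm1$-valued $h$ with the required integrals and
$$V(h)<2+2r\left(1+\tfrac12+\tfrac14+\cdots\right)=4r+2.$$
So $h$ has fewer than $2r+1$ jumps in $[0,1)$. Their number is odd because $h(s+1)=-h(s)$, hence it is at most $2r-1$.
\end{proof}

\emph{Part (i).} Write $d=d(P^0,\bP)$, and consider the compact set
$$\Gamma=\{(P^n(h)-P^0(h))_{n=1}^N:h\in\Sg_1\}.$$
Taking $h=\pm(2\cdot\mathbf 1_{[0,s]}-1)$ shows that $\max_{z\in\Gamma}\lambda\cdot z\ge2d$ for every $\lambda\in\Lambda$. By the separating hyperplane theorem, the convex hull of $\Gamma$ meets $\{z:z_n\ge2d\text{ for all }n\}$. Hence some finite convex combination $g_0$ of members of $\Sg_1$ has $P^n(g_0)\ge P^0(g_0)+2d$ for all $n\ge1$.

The number $c=P^0(g_0)+d$ lies in $[-1,1]$, and the constants $\pm1$ belong to $\Sg_1$. So $g=(g_0-c)/2$ is also such a convex combination, with $P^n(g)\ge d/2$ and $P^0(g)=-d/2$. As $2\varepsilon<d/2$, we can make the weights dyadic while keeping $P^n(g)>2\varepsilon$ and $P^0(g)<-2\varepsilon$. Lemma~\ref{lem:round} with $r=N+1$ gives $h\in\Sg_{2N+1}$ satisfying the same inequalities. The corresponding binary menu is as required.

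\emph{Part (ii).} Let $P^1$ be uniform, and for $n=2,\ldots,N$ let $P^n$ have density $1+\frac12\cos4\pi(n-1)\beta$. Let $f(\beta)=\cos4\pi N\beta$. We claim that, for some constant $C$,
\begin{equation}\label{eq:bound}
|f(h)|\le C\max_n|P^n(h)|\qquad\text{for all }h\in\Sg_{2N}.
\end{equation}
Replacing $h$ by $-h$ if necessary, we may write $\{h=1\}$ as a union of $N$ nonoverlapping, possibly degenerate, intervals $[a_k,b_k]$. Let $\sigma_j$ and $e_j$ be the power sums and the elementary symmetric functions of the $2N$ numbers $e^{4\pi ib_k}$, $e^{-4\pi ia_k}$, $k=1,\ldots,N$. Direct calculation gives
$$\int_0^1h(\beta)\cos4\pi j\beta\,d\beta=\frac{\operatorname{Im}\sigma_j}{2\pi j}\quad(j\ge1),\qquad e_{2N}=e^{2\pi iP^1(h)}.$$
Put $\eta=\max_n|P^n(h)|$. With constants depending only on $N$, we have $\operatorname{Im}\sigma_j=O(\eta)$ for $1\le j<N$ and $e_{2N}-1=O(\eta)$. The $2N$ numbers have modulus one, so $\sigma_j$ and $e_j$ are bounded and $e_N=e_{2N}\overline{e_N}$. Hence $\operatorname{Im}e_N=O(\eta)$. By Newton's identities, $\sigma_N$ equals $(-1)^{N-1}Ne_N$ plus a polynomial with real coefficients in $\sigma_1,\ldots,\sigma_{N-1}$. Therefore $\operatorname{Im}\sigma_N=O(\eta)$, which is \eqref{eq:bound}. (Newton's identities play a similar role in the classical lower bound for the Prouhet--Tarry--Escott problem.)

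For small $\varepsilon>0$, $P^0=\bar P+\varepsilon f$ has a smooth positive density, and it satisfies $\U(2,2N)$ by Lemma~\ref{lem:perturb}. It is not a mixture, because $f$ is orthogonal to all the individual densities. \qed

\subsection{Proof of Theorem~\ref{thm:continuous}}

Write $p^n$ for the density of $P^n$.

\emph{Sufficiency of $N+2$.} Call $\bP$ regular if some $h$ with exactly $N$ cuts $0<s_1<\cdots<s_N<1$ has $P^n(h)=0$ for all $n\ge1$, and the matrix $(p^n(s_i))$ is nonsingular.

We first show that regular profiles are dense. Given $\bP$, the Hobby--Rice theorem provides $h_0$ with $k\le N$ cuts and $P^n(h_0)=0$ for all $n\ge1$. Fix continuous probability densities $\varphi_+$ and $\varphi_-$ with compact supports inside open subintervals of $(0,1)$ on which $h_0=1$ and $h_0=-1$ respectively. For small $\eta>0$, modify $h_0$ on $(1-\eta,1)$ by adding $N-k$ cuts. Call the result $h$ and its cuts $s_1,\ldots,s_N$. Choose continuous $\psi_n:[0,1]\to[0,1]$ equal to $1$ at $s_n$ and to $0$ at the other cuts. Choose $\eta'\in(0,\eta)$ so that $(p^n(s_i))+\eta'I$ is nonsingular. Finally, choose $c_n^\pm$ so that
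$$p^n+\eta'\psi_n+c_n^+\varphi_++c_n^-\varphi_-$$
gives mass $1/2$ to each of $\{h=1\}$ and $\{h=-1\}$. Then $c_n^\pm=O(\eta)$. For small $\eta$ these functions form a regular profile, and it tends to $\bP$ as $\eta\to0$.

Now let $\bP$ be regular and $P^0=F(\bP)$. There is $\lambda\in\R^N$ such that $f=p^0-\sum_n\lambda_np^n$ vanishes at $s_1,\ldots,s_N$. The vector $(P^n(h))_{n=1}^N$ is a $C^1$ function of the cuts, and its Jacobian is the matrix $(2p^n(s_i))$ up to the signs of its columns. By the inverse function theorem, every small $v\in\R^N$ equals $(P^n(h_v))_n$ for some $h_v$ obtained by moving the cuts of $h$ by $O(|v|)$.

Take $s\in(0,1)$ other than a cut. Let $J=[s,s+\eta]$ with $\eta$ small, and let $v=2h(s)(P^n(J))_n$. Then $h'=h_v-2h(s)\mathbf 1_J$ belongs to $\Sg_{N+2}$ and has $P^n(h')=0$ for all $n\ge1$. By \eqref{eq:halving}, $f(h')=f(h)=0$. Since $f$ is continuous and vanishes at the cuts, $f(h_v-h)=o(\eta)$. Thus
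$$0=f(h'-h)=-2h(s)f(s)\eta+o(\eta),$$
so $f(s)=0$. Hence $P^0=\sum_n\lambda_nP^n$ and $\sum_n\lambda_n=1$. Taking $v$ to be $\eta$ times the $n$th unit vector gives $\lambda_n\eta=P^0(h_v)\ge0$. So $F$ selects a mixture at regular profiles. By continuity of $F$ and compactness of $\Lambda$, it does so at all profiles.

\emph{Insufficiency of $N+1$.} Let $p_*^n$ be a continuous probability density which is positive on $I_n=((n-1)/N,n/N)$ and zero elsewhere, and let $m_n$ be its median. Let $a_*<b_*$ be the lower and upper quartiles of $p_*^1$. For $z=(a,z_2,\ldots,z_N)$ near $z_*=(a_*,m_2,\ldots,m_N)$ and $b$ near $b_*$, let $h_{z,b}$ start at $+1$ and have cuts $a<b<z_2<\cdots<z_N$. For $p\in C[0,1]^N$ define
$$\Psi(p,z,b)=\Big(\int_0^1h_{z,b}\,p^n\,d\beta\Big)_{n=1}^N.$$
This map is $C^1$ and vanishes at $(p_*,z_*,b_*)$, where its derivative in $z$ is diagonal and invertible. By the implicit function theorem, there are small open balls $\mathcal B\ni p_*$ and $\mathcal Z\ni z_*$, an open interval $J\ni b_*$, and a $C^1$ map $Z:\mathcal B\times\bar J\to\mathcal Z$ such that $\Psi(p,Z(p,b),b)=0$ and
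\begin{equation}\label{eq:implicit}
|z-Z(p,b)|\le C_1|\Psi(p,z,b)|\qquad\text{on }\mathcal B\times\mathcal Z\times J.
\end{equation}
We take these sets so small that $0<a<m_1<b<1/N$ and $z_n\in I_n$ throughout. Let $A(p,b)$ be the first coordinate of $Z(p,b)$. The interval $[A(p_*,b),b]$ has mass $1/2$ under $p_*^1$, so $A(p_*,\cdot)$ is strictly increasing and sends $b_*$ to $a_*$.

There are $\eta>0$ and compact intervals $J_a\subset(0,m_1)$ and $J_b\subset J$, centered at $a_*$ and $b_*$, with the following property:
\begin{quote}
$(*)$ If $h\in\Sg_{N+1}$ has a cut in $J_a\cup J_b$ and $\max_n|p_*^n(h)|\le2\eta$, then $h=\pm h_{z,b}$ with $(z,b)\in\mathcal Z\times J$.
\end{quote}
Indeed, for small $\eta$ every $I_n$ contains a cut, and a lone cut in $I_n$ is close to $m_n$. So $I_1$ contains two cuts and every other $I_n$ contains one. The two cuts in $I_1$ enclose mass close to $1/2$, and one of them is close to a quartile. They are therefore close to $a_*$ and $b_*$.

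Choose a nonzero $C^1$ function $\varphi$ supported in $J_a$. By taking its support close enough to $a_*$ and shrinking $\mathcal B$, we ensure that $\varphi(A(p,b))=0$ for $p\in\mathcal B$ and $b\in J\setminus J_b$. Define
$$\hat f_p(s)=\begin{cases}\varphi(A(p,s)),&s\in J,\\ \varphi(s),&s\notin J.\end{cases}$$
This is a $C^1$ function supported in $J_a\cup J_b$. Its derivative $f_p$ is nonzero, has integral zero, and depends continuously on $p$ in the supremum norm. Shrink the radius $r$ of $\mathcal B$ so that $r\le\eta$, the $f_p$ are uniformly bounded, and $(p^n(m_i))$ is nonsingular on $\mathcal B$. We claim that, for some $C$,
\begin{equation}\label{eq:bound2}
|f_p(h)|\le C\max_n|p^n(h)|\qquad\text{for all }p\in\mathcal B,\ h\in\Sg_{N+1}.
\end{equation}
If $h$ has no cut in $J_a\cup J_b$, then $f_p(h)=0$. If $\max_n|p^n(h)|>\eta$, the uniform bound on $f_p$ suffices. In the remaining case $(*)$ applies, so $|f_p(h)|=2|\varphi(a)-\varphi(A(p,b))|$, and \eqref{eq:bound2} follows from \eqref{eq:implicit}.

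Let $F(\bP)=\bar P$ when $p=(p^1,\ldots,p^N)\notin\mathcal B$. For $p\in\mathcal B$ let
$$F(\bP)=\bar P+\kappa\,(r-\|p-p_*\|)\,(\min\bar p)\,f_p,$$
where $\bar p$ is the density of $\bar P$, so that $0<\min\bar p\le1$. For a small constant $\kappa>0$, $F$ is a continuous map into $\Delta$. It satisfies $\U(2,N+1)$ by \eqref{eq:bound2} and Lemma~\ref{lem:perturb}. Since $(p^n(m_i))$ is nonsingular and $N\ge2$, no profile $(P,\ldots,P)$ lies in $\mathcal B$, so $F$ is a rule. The nonzero function $f_p$ vanishes at every $m_i$, and so is not in the span of $p^1,\ldots,p^N$. Hence $F(\bP)$ is not a mixture anywhere on the open set $\mathcal B\cap\Delta^N$. This set is nonempty, as one sees by mixing each $p_*^n$ with a little of the uniform density. \qed

\subsection{Proof of Theorem~\ref{thm:separable}}

\emph{Sufficiency of $3$.} Let $L$ be the uniform distribution. Fix $n$ and set $G_P(s)=\int_0^s(f_n(P)-f_n(L))$. At the profile with $P$ in position $n$ and $Q$ elsewhere, the rule selects $Q+f_n(P)-f_n(Q)$. Taking $Q=L$ shows that $G_P$ is $C^1$, $|G_P|\le1$, and $G_P(0)=G_P(1)=0$. Write $H=G_P-G_Q$. Applying \eqref{eq:halving} to the function which is $+1$ exactly on $[0,a]\cup[b,c]$ gives, for $a\le b\le c$,
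\begin{equation}\label{eq:three}
\begin{gathered}
\hat P(a)-\hat P(b)+\hat P(c)=\hat Q(a)-\hat Q(b)+\hat Q(c)=\tfrac12\\
\Rightarrow\quad H(a)-H(b)+H(c)=0.
\end{gathered}
\end{equation}

\emph{Step 1. If $\hat P=\hat Q$ outside a closed interval $J$ with $P(J)<1/6$, then $H(s)=0$ whenever $\hat P(s)=\hat Q(s)$.}

Let $J'=\hat P(J)$, an interval of length less than $1/6$, and let $k=H\circ\hat P^{-1}$. Call $(u,w)\in(0,\frac12)\times(\frac12,1)$ admissible if none of $u$, $w$ and $v=u+w-\frac12$ lies in $J'$. Note that $u<v<w$. On the open set of admissible pairs, \eqref{eq:three} gives $k(u)-k(v)+k(w)=0$, hence $k'(u)=k'(v)=k'(w)$. Any two points of $(0,\frac12)\setminus J'$ have a common admissible partner, since the excluded values of $w$ have total length less than $3/6$. Likewise every $w\in(\frac12,1)\setminus J'$ has a partner. So $k'$ equals a constant $\kappa$ off $J'$.

As $k(0)=k(1)=0$, we get $k(u)=\kappa u$ to the left of $J'$ and $k(u)=\kappa(u-1)$ to the right. Any admissible pair now yields $\kappa(\frac12-j)=0$ for an integer $j$. Thus $\kappa=0$ and $H=0$ off $J$.

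Finally, suppose $s\in(0,1)$ and $\hat P(s)=\hat Q(s)$. If this value is below $\frac12$, apply \eqref{eq:three} with $a=s$ and $b,c\notin J$, which is possible by the same count of lengths. If it is above $\frac12$, take $c=s$ and $a,b\notin J$. If it equals $\frac12$, take $a=b=c=s$. In each case $H(s)=0$.

\emph{Step 2. For all $P,Q\in\Delta$, $\hat P(s)=\hat Q(s)$ implies $G_P(s)=G_Q(s)$.}

Let $B$ be strictly larger than the maxima of both densities. Take a smooth partition of unity $\chi_1,\ldots,\chi_\ell$ on $[0,1]$, each member supported in an interval of length less than $1/(6B)$. For a large integer $m$ consider the functions
$$\hat P+\frac{i+\chi_1+\cdots+\chi_j}{m}\,(\hat Q-\hat P),\qquad0\le i<m,\quad0\le j\le\ell.$$
Their derivatives are within $O(1/m)$ of convex combinations of the two densities. They are therefore distribution functions of members of $\Delta$ with densities at most $B$. In lexicographic order they lead from $\hat P$ to $\hat Q$, and they all agree at $s$. Step~1 applies to each consecutive pair.

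\emph{Step 3. $F$ is linear.}

By Step~2, $G_P(s)=g(s,\hat P(s))$ for some $g:(0,1)^2\to[-1,1]$. Fix $0<a<b<c<1$. Any increasing triple in $(0,1)$ equals $(\hat P(a),\hat P(b),\hat P(c))$ for some $P\in\Delta$. Hence, by \eqref{eq:three},
\begin{equation}\label{eq:pexider}
g(a,u)-g(b,u+w-\tfrac12)+g(c,w)\quad\text{is constant on }(0,\tfrac12)\times(\tfrac12,1).
\end{equation}
This is a Pexider equation. Taking a mixed difference in $u$ and $w$ shows that, for every $v\in(0,1)$, the function $\xi\mapsto g(b,v+\xi)-g(b,v)$ is additive near zero. Being bounded, it is linear near zero. So $g(b,\cdot)$ is affine on $(0,1)$ for every $b\in(0,1)$. Varying $u$ in \eqref{eq:pexider} shows that its slope $\lambda_n$ does not depend on $b$. Since $g(s,s)=G_L(s)=0$, we obtain $f_n(P)-f_n(L)=\lambda_n(P-L)$.

Therefore $F(\bP)=L+\sum_n\lambda_n(P^n-L)$, and $F(P,\ldots,P)=P$ gives $\sum_n\lambda_n=1$. The density of $\lambda_nP+(1-\lambda_n)L$ is positive for every $P\in\Delta$, so $\lambda_n\ge0$.

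\emph{Insufficiency of $2$.} In \eqref{eq:weighted}, $w_n'>0$ and $\sum_nw_n(u)=u$, so the formula defines a continuous separable rule. Since $w_n'$ is positive with period $1/2$, its integral over an arc of $\R/\mathbb Z$ is at least $1/(2N)$ if and only if the arc has length at least $1/2$. For $h\in\Sg_2$ the set $\{h=1\}$ is an arc. Its image under $\hat P^n$ is an arc of length $P^n(\{h=1\})$. Summing over $n$ gives $\U(2,2)$.

At the profile $(P,L,\ldots,L)$ we have $\hat P^0(s)-s=w_1(\hat P(s))-w_1(s)$. If $P^0$ were a mixture, the difference quotient of $w_1$ between $s$ and $\hat P(s)$ would not depend on $s$. This fails for $\hat P(s)=s+\eta s(1-s)$ with $\eta>0$ small, because $w_1'$ is not constant. \qed

\subsection{Proof of Proposition~\ref{prop:menus}}

We may assume $K\ge3$. Write $c(K,T)=2m$ and ignore finite sets. The region where one rival beats $x$ can be any set with at most $T$ cuts. The region where $x$ is chosen is the complement of a union of at most $K-1$ such sets.

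If $T$ is even, the sets with at most $T$ cuts are the unions of at most $T/2$ arcs of $\R/\mathbb Z$. The choice regions are then exactly the sets with at most $2m$ cuts, and the claim follows.

If $T$ is odd, the sets with at most $T$ cuts are the unions of at most $(T-1)/2$ intervals and at most one further interval containing $0$ or $1$. Since $K-1\ge2$, the unions of $K-1$ of them are the unions of at most $m-1$ intervals, an initial interval and a final interval, any of which may be empty. The choice regions are thus exactly the unions of at most $m$ intervals. These have at most $2m$ cuts, and every set with at most $2m$ cuts is such a union or the complement of one.

It remains to show that the two implications in \eqref{eq:U} pass from choice regions $A$ to their complements. We may assume that $A$ has positive length. Let $A'$ be obtained by slightly shortening one of its intervals, and recall that all densities are positive. If $P^n(A)\le\frac12$ for all $n\ge1$, then $P^n(A')<\frac12$, so $P^0(A')<\frac12$, and in the limit $P^0(A)\le\frac12$. If $P^n(A)>\frac12$ for all $n\ge1$, the same is true of $A'$, so $P^0(A)>P^0(A')\ge\frac12$. \qed

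\subsection{Proof of Proposition~\ref{prop:atoms}}

Order the $\beta_m$ increasingly. In every distribution, spread the atom at $\beta_m$ uniformly over $[(m-1)/M,m/M]$. The new distribution functions interpolate the old partial sums linearly, so $d$ is unchanged. If $d>(4N+2)\alpha$, Theorem~\ref{thm:horizon}(i) with $\varepsilon=(2N+1)\alpha/2$ provides a sign function $h\in\Sg_{2N+1}$ with the stated margins.

On each of the at most $2N+1$ intervals that contain a cut in their interior, replace $h$ by a value it takes on at least half of that interval. This changes each choice probability by at most $\varepsilon$ and does not increase the number of cuts. Some polynomial of degree at most $2N+1$ has the resulting signs at $\beta_1,\ldots,\beta_M$. It gives a binary menu without ties in which $\rho_n>\frac12>\rho_0$ for all $n\ge1$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

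Put $k=K-1$, $[k]=\{1,\ldots,k\}$ and $W=W(K)$. For a menu $D=\{x,y^1,\ldots,y^k\}$, let $q_i=\langle\cdot,x-y^i\rangle$ and $B_m=\{i:q_i(\beta_m)=0\}$. Let $Y=\{i:q_i(\gamma)>0\}$, with $\gamma$ drawn from $\upsilon$, and let $\pi(B)=\Pr(B\subseteq Y)$. Then $\rho_n(x,D)=P^n\cdot b$, where
\begin{equation}\label{eq:b}
b_m=\begin{cases}0,&\text{if some rival is strictly better than $x$ at $\beta_m$},\\ \pi(B_m),&\text{otherwise}.\end{cases}
\end{equation}
Smaller menus give vectors of the same form, with some indices unused.

\emph{Part (i).} Suppose $P^0$ is not a mixture. By separation and subtraction of a constant, there is $a\in\R^M$ with $P^n\cdot a>0>P^0\cdot a$ for all $n\ge1$. The vectors $v_m=(P^0_m,\ldots,P^N_m)\in\R^{N+1}$ sum to $\mathbf 1$. So $\sum_ma_mv_m$ is a linear combination of $\mathbf 1$ and at most $N$ of the $v_m$. We may therefore assume that $a$ takes at most $N+1\le W$ distinct values.

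Let $j=\lfloor k/2\rfloor$, which is positive since $W\ge2$. Assign distinct $j$-element subsets of $[k]$ to the distinct values of $a$, and let $B_m$ be the set assigned to $a_m$. Start from the law of a random set $Y$ that contains each index independently with probability $2^{-1/j}$. It gives positive probability to every subset, and $\pi(B)=\frac12$ whenever $|B|=j$. For each assigned set $B$, add $\varepsilon$ times its value to $\Pr(Y=B)$, and compensate at $Y=\varnothing$. For small $\varepsilon>0$ this is still a probability law. No assigned set contains another, so $\pi(B_m)=\frac12+\varepsilon a_m$.

To realize these data, choose distinct points $\gamma_S\in(0,1)\setminus\{\beta_1,\ldots,\beta_M\}$, one for each $S\subseteq[k]$. By interpolation there are polynomials with
$$q_i(\beta_m)=\begin{cases}0,&i\in B_m,\\1,&i\notin B_m,\end{cases}\qquad q_i(\gamma_S)=\begin{cases}1,&i\in S,\\-1,&i\notin S.\end{cases}$$
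They are distinct and nonzero, so they define a menu of $K$ projects. Let $\upsilon$ spread mass $\Pr(Y=S)$ over a short interval around $\gamma_S$ on which no $q_i$ vanishes. By \eqref{eq:b}, $\rho_n(x,D)=\frac12+\varepsilon P^n\cdot a$ for $n=0,\ldots,N$, which violates \eqref{eq:U}.

\emph{Part (ii).} Let $\ell=3W+3$. We may assume $M=2\ell$, giving any other discount factors probability zero. Let
$$a=(2,2^2,\ldots,2^\ell,-2,-2^2,\ldots,-2^\ell).$$

\begin{lemma}\label{lem:chain}
Whatever the sets $B_m\subseteq[k]$ and the law of $Y$, no vector $b$ with $b_m\in\{0,\pi(B_m)\}$ for all $m$ equals $\frac12\mathbf 1+sa$ with $s\ne0$.
\end{lemma}
\begin{proof}
Otherwise $\ell$ coordinates of $b$ equal $\frac12-|s|2^j$, $j=1,\ldots,\ell$. At most one of them is zero, and at most one of the others has $B_m=[k]$. The rest give a family $\mathcal F$ of at least $3W+1$ proper subsets of $[k]$ whose deficits $e(B)=\frac12-\pi(B)$ are distinct numbers of the form $|s|2^j$.

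Fix $B\in\mathcal F$, and list the members of $\mathcal F$ strictly containing $B$ as $C_1,\ldots,C_r$, in increasing order of deficit. We have
$$e(C_j)-e(B)=\Pr(B\subseteq Y,\ C_j\not\subseteq Y),$$
so $e(B)$ is smaller than every $e(C_j)$. If $C_j\subseteq B\cup C_1\cup\cdots\cup C_{j-1}$, the union bound gives $e(C_j)\le e(B)+\sum_{i<j}e(C_i)$. This is impossible, since a power of two exceeds any finite sum of distinct smaller ones. So each $C_j$ contributes a new element, and $r\le k-|B|$.

We now count along chains, following \citet{Lubell1966}. Let $X$ be the number of members of $\mathcal F$ on a uniformly random maximal chain of subsets of $[k]$. Then
$$\mathbb EX=\sum_{B\in\mathcal F}\binom{k}{|B|}^{-1}\ge\frac{|\mathcal F|}{W}>3.$$
Given that $B$ is on the chain, a set $C$ with $B\subsetneq C\subsetneq[k]$ is on it with probability $\binom{k-|B|}{|C|-|B|}^{-1}\le1/(k-|B|)$. The conditional expected number of members of $\mathcal F$ above $B$ on the chain is thus at most one. Hence $\mathbb E[X(X-1)/2]\le\mathbb EX$. This gives $(\mathbb EX)^2\le\mathbb E[X^2]\le3\,\mathbb EX$, a contradiction.
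\end{proof}

The hyperplane $a^\perp$ has dimension $6W+5\le N$ and contains the uniform distribution. We can therefore choose probability vectors $P^1,\ldots,P^N$, close to uniform, which span it.

Fix the sets $B_m$ and the coordinates at which the first case of \eqref{eq:b} applies. As the law of $Y$ varies, $v=b-\frac12\mathbf 1$ ranges over a polytope. The cone generated by this polytope is finitely generated, hence closed. By Lemma~\ref{lem:chain} it meets the line $\R a$ only at zero, so $\max_n|P^n\cdot v|$ is positive on its unit vectors. There are finitely many such cones. By compactness there is a constant $C$ such that
$$|a\cdot v|\le C\max_n|P^n\cdot v|$$
for every menu of at most $K$ projects and every tie-breaker.

For small $\varepsilon>0$, $P^0=\bar P+\varepsilon a$ is a probability vector. Since $\rho_n(x,D)-\frac12=P^n\cdot v$, Lemma~\ref{lem:perturb} shows that it satisfies $\U(K,\infty)$. It is not a mixture, because $P^0\cdot a\ne0$.

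The last assertion of the theorem follows from (i) and (ii), since $W(K)$ lies between two positive constant multiples of $2^K/\sqrt K$. \qed

\subsection{Proof of Proposition~\ref{prop:four}}

Fix $n$. The profile with $P$ in position $n$ and $Q\ne P$ elsewhere contains at most two distinct distributions, and $2<W(4)=3$. By Theorem~\ref{thm:finite}(i),
$$f_n(P)-f_n(Q)=\lambda(P,Q)(P-Q)\qquad\text{with }\lambda(P,Q)=\lambda(Q,P)\in[0,1].$$
If $P,Q,R$ are not collinear, adding the three equations around the triangle shows that their three coefficients coincide. Since $M\ge3$, the simplex has points off any line, so $\lambda(P,Q)=\lambda(P,R)$ for all $Q,R\ne P$. By symmetry, $\lambda$ is a constant $\lambda_n$. Thus $F(\bP)=Q+\sum_n\lambda_n(P^n-Q)$ for any fixed $Q$, and $F(P,\ldots,P)=P$ gives $\sum_n\lambda_n=1$. \qed

\begin{thebibliography}{99}
\bibitem[Echenique and Valenzuela-Stookey(2024)]{Echenique2024} Echenique, F. and Valenzuela-Stookey, Q. (2024). Utilitarian social choice and distributional welfare analysis. arXiv:2411.01315.
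\bibitem[Goldberg and Li(2022)]{Goldberg2022} Goldberg, P. W. and Li, J. (2022). Consensus division in an arbitrary ratio. arXiv:2202.06949.
\bibitem[Gul and Pesendorfer(2006)]{Gul2006} Gul, F. and Pesendorfer, W. (2006). Random expected utility. \emph{Econometrica}, 74, 121--146, and Supplement.
\bibitem[Hobby and Rice(1965)]{Hobby1965} Hobby, C. R. and Rice, J. R. (1965). A moment problem in $L_1$ approximation. \emph{Proceedings of the American Mathematical Society}, 16, 665--670.
\bibitem[Jackson and Yariv(2015)]{Jackson2015} Jackson, M. O. and Yariv, L. (2015). Collective dynamic choice: the necessity of time inconsistency. \emph{American Economic Journal: Microeconomics}, 7(4), 150--178.
\bibitem[Lu and Saito(2018)]{Lu2018} Lu, J. and Saito, K. (2018). Random intertemporal choice. \emph{Journal of Economic Theory}, 177, 780--815.
\bibitem[Lubell(1966)]{Lubell1966} Lubell, D. (1966). A short proof of Sperner's lemma. \emph{Journal of Combinatorial Theory}, 1, 299.
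\bibitem[Ma(2025)]{Ma2025} Ma, W. (2025). Random discounting and assessment of intertemporal projects: a non-expected utility approach. arXiv:2508.17978.
\bibitem[Marinacci(2000)]{Marinacci2000} Marinacci, M. (2000). A uniqueness theorem for convex-ranged probabilities. \emph{Decisions in Economics and Finance}, 23, 121--132.
\bibitem[Mongin(1995)]{Mongin1995} Mongin, P. (1995). Consistent Bayesian aggregation. \emph{Journal of Economic Theory}, 66, 313--351.
\bibitem[Pivato and Tchouante(2024)]{Pivato2024} Pivato, M. and Tchouante, \'E. F. (2024). Bayesian social aggregation with almost-objective uncertainty. \emph{Theoretical Economics}, 19, 1351--1398.
\bibitem[Stromquist and Woodall(1985)]{Stromquist1985} Stromquist, W. and Woodall, D. R. (1985). Sets on which several measures agree. \emph{Journal of Mathematical Analysis and Applications}, 108, 241--248.
\bibitem[Weitzman(2001)]{Weitzman2001} Weitzman, M. L. (2001). Gamma discounting. \emph{American Economic Review}, 91, 260--271.
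\bibitem[Zuber(2011)]{Zuber2011} Zuber, S. (2011). Can social preferences be both stationary and Paretian? \emph{Annals of Economics and Statistics}, 101/102, 347--360.
\end{thebibliography}

\end{document}
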